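# On-line Learning with an Oblivious Environment: The Optimal Error Bound for Every Concept Class within a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that every finite concept class $\mathcal C$ can be learned on-line from an oblivious environment with at most $\ln|\mathcal C|$ expected errors, by a randomized algorithm that uses only hypotheses from $\mathcal C$ and changes its hypothesis only after errors. We replace $\ln|\mathcal C|$ by a combinatorial parameter, the *refutation depth* $\mathrm{RD}(\mathcal C)$, which has the right order of magnitude for every class: the optimal expected number of errors lies between $\mathrm{RD}(\mathcal C)$ and $2\,\mathrm{RD}(\mathcal C)$. This holds for oblivious and for weakly oblivious environments, and 2 is the exact worst-case ratio between these two models.

We also prove the explicit bound $d(\ln c+2)$, where $d$ is the Littlestone dimension and $c$ is the consistency dimension. It is optimal in the worst case up to an additive term $O(d)$. Finally, we show that the restriction to change hypotheses only after errors can increase the optimal error bound quadratically, and never by more.

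## 1 INTRODUCTION

We begin by recalling the model of Maass [M]. Let $\mathcal C\subseteq 2^X$ be a nonempty concept class over a finite domain $X$. Sets are identified with their characteristic functions. The environment fixes a target $C_T\in\mathcal C$ and presents examples $\langle x,C_T(x)\rangle$ one at a time. The learner holds a hypothesis $H\in\mathcal C$, and makes an *error* if $H(x)\ne C_T(x)$. It may replace $H$ only directly after an error. The new hypothesis may depend on all examples seen so far. A randomized learner is a probability distribution over deterministic learners.

An *oblivious* environment fixes the sequence of examples in advance. A *weakly oblivious* environment may let each example depend on the earlier predictions and the earlier hypotheses of the learner, but it does not see the current hypothesis. For $m\in\mathbf N\cup\{\infty\}$ we write
$$\text{RLC-OBL}_m(\mathcal C)\qquad\text{and}\qquad\text{RLC-WOBL}_m(\mathcal C)$$
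for the infimum, over all randomized learners, of the worst-case expected number of errors on at most $m$ examples.

Recent work has concentrated on *free* learners, which may choose a new hypothesis from $\mathcal C$ after every example. We write $\text{RLC-FREE}_m(\mathcal C)$ for their optimal error bound with an oblivious environment. Thus $\text{RLC-FREE}_m\le\text{RLC-OBL}_m\le\text{RLC-WOBL}_m$. The index $m=\infty$ is always omitted.

The main theorem of [M] (Theorem 2.1 together with Remark 2.2) states that
$$\text{RLC-OBL}(\mathcal C)\le\text{RLC-WOBL}(\mathcal C)\le\ln|\mathcal C|.$$
It is proved with the algorithm GUESSING, which draws a uniformly random consistent concept after each error. This bound can be arbitrarily far from the truth. For $\text{SINGLETON}_n:=\{\{1\},\dots,\{n\}\}$ it has the right order, but once the empty set is added to this class a single error suffices.

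Later bounds use the *Littlestone dimension* $d=L(\mathcal C)$. This is the optimal number of errors of a deterministic learner with arbitrary hypotheses [L], called LC-ARB$(\mathcal C)$ in [M]. Hanneke, Livni and Moran [HLM] gave a deterministic learner with hypotheses from $\mathcal C$ that makes $O(dK\log K)$ errors, where $K$ is the dual Helly number. For free learners, Chase and Mehalel [CM] proved the bound $O(d\log m)$, improving on [DG]. These bounds are tight or nearly tight for some classes. None of them determines the randomized learning complexity of a given class up to a constant factor.

We now define a parameter that does. A *sample* is a finite sequence of labeled examples. It is *realizable* if some concept in $\mathcal C$ is consistent with it. A sample $\tau$ *refutes* $H$ if $H$ misclassifies at least one example in $\tau$.

A *refutation tree* for $\mathcal C$ is a finite rooted tree whose edges are labeled by nonempty samples, such that the concatenation of the labels along each path from the root to a leaf is realizable. Different edges may carry the same label. The *rate* of an inner node $v$ is
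$$\rho(v):=\min_{H\in\mathcal C}\ \frac{\text{number of edges leaving $v$ whose label refutes $H$}}{\text{number of edges leaving $v$}}.$$
The *value* of the tree is the expected sum of the rates along a walk from the root to a leaf that always takes a uniformly random outgoing edge. The *refutation depth* is
$$\mathrm{RD}_m(\mathcal C):=\sup\{\text{values of refutation trees with at most $m$ examples on each path}\}.$$

Littlestone's mistake trees are the special case where every inner node has two edges, labeled $\langle x,0\rangle$ and $\langle x,1\rangle$. Their value is half their average depth. Filmus, Hanneke, Mehalel and Moran [FHMM] showed that these values characterize randomized learning with arbitrary hypotheses. In our definition, the rates account for the restriction to hypotheses from $\mathcal C$. The use of whole samples as labels accounts for the restriction to change hypotheses only after errors.

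In section 2 we prove the characterization by $\mathrm{RD}_m$ and the explicit upper bounds. In section 3 we show that a weakly oblivious environment can force almost twice as many errors as an oblivious one. In section 4 we compare the model with that of free learners. We count only errors and do not consider computation time. Throughout,
$$h_k:=\sum_{i=2}^k\frac1i>\ln k-\frac12 .$$

## 2 ERROR-BOUNDS FOR ARBITRARY CONCEPT CLASSES

**Theorem 2.1.** For every finite concept class $\mathcal C$ and every $m\in\mathbf N\cup\{\infty\}$,
$$\mathrm{RD}_m(\mathcal C)\le\text{RLC-OBL}_m(\mathcal C)\le\text{RLC-WOBL}_m(\mathcal C)\le 2\,\mathrm{RD}_m(\mathcal C).$$

The analysis of GUESSING in [M] orders the concepts by the time at which they will be refuted. We first extend this argument to arbitrary distributions and arbitrary measures of progress.

Call a sample *admissible* if it is realizable and has length at most $m$. For a distribution $p$ on $\mathcal C$, let $p[\tau]$ be the probability that $\tau$ refutes a hypothesis drawn from $p$.

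**Lemma 2.2.** Suppose that each admissible sample $\sigma$ is assigned a distribution $p_\sigma$ on $\mathcal C$ and a number $\Phi(\sigma)\ge0$. Let $\psi:[0,1]\to[0,\infty)$ be nondecreasing, and assume that
$$\Phi(\sigma)-\Phi(\sigma\tau)\ge\psi(p_\sigma[\tau])\quad\text{whenever $\sigma\tau$ is admissible},\tag{1}$$
$$\int_0^u\psi(s)\,ds+(1-u)\psi(u)\ge u\quad\text{for all }u\in[0,1].\tag{2}$$
Consider the learner that draws its hypothesis from $p_\sigma$ at the start and after each error, where $\sigma$ is the sequence of all examples seen so far. With any weakly oblivious environment, it makes at most $\Phi(\emptyset)$ expected errors on $m$ examples.

**Proof.** We may assume that the environment is deterministic. We prove the following claim by induction on $n$: whenever the learner is about to draw from $p_\sigma$, the conditional expectation of $\min(n,\text{number of future errors})$ is at most $\Phi(\sigma)$. The case $n=0$ is trivial, and the lemma follows by letting $n\to\infty$.

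Let $e_1,e_2,\dots$ be the examples that the environment will present as long as all predictions are correct. This sequence does not depend on the hypothesis that is being drawn. Put
$$\tau_i:=\langle e_1,\dots,e_i\rangle,\qquad u_i:=p_\sigma[\tau_i].$$
Then $0=u_0\le u_1\le\cdots$. Since $\mathcal C$ is finite, these numbers attain a maximum $u$.

The next error occurs at $e_i$ with probability $u_i-u_{i-1}$. By the induction hypothesis, the expectation in question is at most
$$\begin{aligned}
\sum_i(u_i-u_{i-1})\bigl(1+\Phi(\sigma\tau_i)\bigr)
&\le u+u\Phi(\sigma)-\sum_i(u_i-u_{i-1})\psi(u_i)\\
&\le u+u\Phi(\sigma)-\int_0^u\psi(s)\,ds\\
&\le u\Phi(\sigma)+(1-u)\psi(u).
\end{aligned}$$
The three steps use (1), the monotonicity of $\psi$, and (2). Finally, $\psi(u)\le\Phi(\sigma)$ by (1), because $u=u_i$ for some $i$ and $\Phi(\sigma\tau_i)\ge0$. ∎

**Proof of Theorem 2.1.** For the first inequality, fix a refutation tree with at most $m$ examples on each path. The environment performs the random walk in advance, chooses a target consistent with the resulting path, and presents the examples on that path.

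Consider a deterministic learner. When the walk reaches an inner node $v$, its hypothesis $H$ is determined by the path to $v$. With probability at least $\rho(v)$ the next label refutes $H$. In that case the learner makes at least one error on this label, since it has to keep $H$ until it errs. Hence its expected number of errors is at least the value of the tree. By averaging, every randomized learner makes at least that many expected errors on some fixed path.

The second inequality is trivial. For the third, let $\sigma$ be admissible. Let $R(\sigma)$ be the supremum of the values of those refutation trees for which $\sigma$, followed by the examples on any path, is admissible. Then
$$0\le R(\sigma)\le R(\emptyset)=\mathrm{RD}_m(\mathcal C),$$
and the last number is finite by the first inequality.

We claim that there is a distribution $p_\sigma$ on $\mathcal C$ with
$$p_\sigma[\tau]+R(\sigma\tau)\le R(\sigma)\quad\text{whenever $\sigma\tau$ is admissible.}\tag{3}$$
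This is trivial for the empty $\tau$, so assume that $\sigma$ has a proper admissible extension. Consider the matrix with one row for each nonempty $\tau$ such that $\sigma\tau$ is admissible, one column for each $H\in\mathcal C$, and entries
$$\mathbf 1[\tau\text{ refutes }H]+R(\sigma\tau).$$
It has finitely many distinct rows. This is clear for finite $m$, and for $m=\infty$ a row depends only on the set of examples in $\tau$.

Let $Q$ be a distribution with rational probabilities on finitely many rows. Form a root whose outgoing edges carry the labels $\tau$ in the proportions $Q(\tau)$. Below each edge with label $\tau$, attach a tree whose value is within $\varepsilon$ of the supremum that defines $R(\sigma\tau)$. The resulting tree is one of those in the definition of $R(\sigma)$. Letting $\varepsilon\to0$, we obtain
$$\min_{H\in\mathcal C}\ \mathbf E_{\tau\sim Q}\bigl(\mathbf 1[\tau\text{ refutes }H]+R(\sigma\tau)\bigr)\le R(\sigma).$$
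By continuity this holds for all distributions on the distinct rows. The minimax theorem [Vo] now yields (3).

Apply Lemma 2.2 with $\Phi:=2R$ and $\psi(s):=2s$. Condition (1) is (3). Condition (2) reads $2u-u^2\ge u$, which is true. ∎

We turn to bounds in terms of familiar parameters. A *certificate* for a set $F\subseteq X$ with $F\notin\mathcal C$ is a set $Z\subseteq X$ such that no concept in $\mathcal C$ agrees with $F$ on all of $Z$. The *consistency dimension* of $\mathcal C$ ([BCGS], [CF]) is the least $c$ such that every $F\notin\mathcal C$ has a certificate of size at most $c$. By convention we take $c\ge2$. It is never larger than the dual Helly number $K$, which is defined in the same way with partial functions $F$.

**Theorem 2.3.** Let $\mathcal C$ have Littlestone dimension $d\ge1$ and consistency dimension $c$. Then

(a) $\text{RLC-WOBL}(\mathcal C)\le d\,(\ln c+2)$;

(b) $\text{RLC-WOBL}_m(\mathcal C)\le 2d\,(\ln(m/d)+2)$ for every finite $m\ge2d$.

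The proof combines Lemma 2.2 with three earlier ideas. Splitting a class along a certificate for Littlestone's hypothesis is due to Chase and Freitag [CF]. Weighted collections of subclasses are used in [HLM], in the spirit of [LW]. The alternative between splitting a class and approximating its hypothesis by a distribution is from [CM].

**Proof.** By [L], every nonempty $V\subseteq\mathcal C$ has a hypothesis $F_V\subseteq X$ such that, for each $x$, the class
$$V^x:=\{C\in V\mid C(x)\ne F_V(x)\}$$
is empty or satisfies $L(V^x)<L(V)$.

Put $\lambda:=c$ for (a) and $\lambda:=m/d$ for (b), and let $\gamma:=1-1/\lambda$. Call $V$ *splittable* if there are numbers $a_x\ge0$ with
$$\sum_{x\in X}a_x\le\lambda\qquad\text{and}\qquad\sum_{x:\,C(x)\ne F_V(x)}a_x\ge1\quad\text{for all }C\in\mathcal C.$$
Fix such numbers for each splittable $V$. For every other $V$ we choose a distribution $Q_V$ on $\mathcal C$ as follows.

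- In case (a) we have $F_V\in\mathcal C$, since otherwise the characteristic function of a smallest certificate would show that $V$ is splittable. Let $Q_V$ be concentrated on $F_V$.
- In case (b), for every distribution on $X$ some concept differs from $F_V$ with probability less than $1/\lambda$. By the minimax theorem there is a $Q_V$ with $\Pr_{H\sim Q_V}(H(x)\ne F_V(x))\le1/\lambda$ for all $x$.

A *pool* is a finite list of pairs $(V,\mu)$ with $V\ne\emptyset$ and $\mu>0$. Pairs that violate these conditions are dropped. The *weight* of a pair is $\mu\lambda^{L(V)}$. To *reduce* a pool, we repeatedly replace a pair $(V,\mu)$ with splittable $V$ by the pairs $(V^x,\mu a_x)$, $x\in X$. This process terminates because the dimensions decrease. It does not increase the total weight, because $\sum_x a_x\le\lambda$.

We associate a pool with each admissible sample. For the empty sample, reduce the pool consisting of $(\mathcal C,1)$. When an example $\langle x,b\rangle$ is appended, replace each pair $(V,\mu)$ with $F_V(x)\ne b$ by $(V^x,\mu)$, and reduce again. Let $W(\sigma)$ be the total weight of the pool of $\sigma$.

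For a concept $C$ that is consistent with the examples, neither operation decreases the sum of the numbers $\mu$ over the pairs with $C\in V$. Therefore
$$1\le W(\sigma)\le\lambda^d.$$

Define $p_\sigma$ by choosing a pair $(V,\mu)$ from the pool of $\sigma$ with probability proportional to its weight, and then drawing from $Q_V$. Let $\sigma\tau$ be admissible, and let $\varphi$ be the probability that $\tau$ refutes $F_V$ for the chosen pair. A pair stays unchanged until the first example that refutes its $F_V$. From then on, the pairs that descend from it have at most $1/\lambda$ times its weight. Hence
$$W(\sigma\tau)\le(1-\gamma\varphi)\,W(\sigma).\tag{4}$$

In case (a) we have $p_\sigma[\tau]=\varphi$. Put
$$I:=\int_0^1-\ln(1-\gamma s)\,ds=1-\frac{\ln c}{c-1},\qquad
\psi(s):=\frac{-\ln(1-\gamma s)}{I},\qquad\Phi:=\frac{\ln W}{I}.$$
Then (1) follows from (4). The left side of (2) equals 0 at $u=0$ and 1 at $u=1$. Its derivative $\gamma(1-u)/\bigl(I(1-\gamma u)\bigr)$ is decreasing. So the left side is concave, and (2) holds. Lemma 2.2 gives the error bound
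$$\frac{d\ln c}{I}=d\Bigl(\ln c+\frac{(\ln c)^2}{c-1-\ln c}\Bigr)\le d\,(\ln c+2),$$
where we used $e^z-1-z\ge z^2/2$ for $z=\ln c$.

In case (b) a union bound gives $p_\sigma[\tau]\le\varphi+|\tau|/\lambda$. By (4), condition (1) holds for $\psi(s):=2s$ and
$$\Phi(\sigma):=2\Bigl(\frac{\ln W(\sigma)}{\gamma}+\frac{m-|\sigma|}{\lambda}\Bigr).$$
Since $(\ln\lambda)/\gamma\le\ln\lambda+1$ and $m/\lambda=d$, we have $\Phi(\emptyset)\le2d(\ln\lambda+2)$. ∎

**Remark 2.4.**

(a) Theorem 2.3(a) is optimal up to an additive term $2.5\,d$, for all $d\ge1$ and $c\ge2$. Consider first $\text{SINGLETON}_c$ and the following tree. A node at which $k\ge2$ points are still candidates has one edge for each candidate. The label of this edge lists that candidate and all previously discarded points as negative examples. The rate of the node is $1/k$, so the tree has value $h_c$.

Now take $d$ disjoint blocks of $c$ points, and the class of all sets with exactly one point in each block. It has Littlestone dimension $d$ and consistency dimension $c$. Treating the blocks one after another gives $\mathrm{RD}\ge d\,h_c>d(\ln c-\frac12)$.

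(b) In contrast to Theorem 2.1, the bound $d(\ln c+2)$ is not tight for every class. Consider $\text{SINGLETON}_c$ together with all sets $A\cup\{*\}$, where $A$ ranges over the subsets of $d$ new points and $*$ is one more new point. This class has Littlestone dimension at least $d$, and consistency dimension at least $c$ (take $F=\emptyset$). But GUESSING learns it with at most $\ln(2^d+c)$ expected errors.

## 3 THE POWER OF A WEAKLY OBLIVIOUS ENVIRONMENT

Theorem 2.1 implies that $\text{RLC-WOBL}(\mathcal C)\le2\cdot\text{RLC-OBL}(\mathcal C)$ for every $\mathcal C$. Since GUESSING has the same error bound in both models, one might suspect that the factor 2 comes only from the proof. We show that it is necessary.

**Theorem 3.1.** For every $\varepsilon\in(0,1)$ there is a finite concept class $\mathcal C$ with
$$\text{RLC-WOBL}(\mathcal C)\ge(2-\varepsilon)\cdot\text{RLC-OBL}(\mathcal C)>0.$$
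In particular, the constant 2 in Theorem 2.1 cannot be lowered, even if $\mathrm{RD}$ is replaced by another parameter.

It is easier to separate models when the learner has more hypotheses than there are targets. Let $\emptyset\ne\mathcal T\subseteq\mathcal H\subseteq2^Y$ with $Y$ finite. A *learner for* $(\mathcal T,\mathcal H)$ faces targets from $\mathcal T$ and uses hypotheses from $\mathcal H$. The following lemma converts such a pair into a single class.

**Lemma 3.2.** For every such pair and every integer $D\ge1$ there is a finite concept class $\mathcal C_D$ with the following properties.

(a) Suppose that a randomized oblivious environment, which presents a bounded number of examples, forces at least $\ell$ expected errors on every deterministic learner for $(\mathcal T,\mathcal H)$. Then $\text{RLC-OBL}(\mathcal C_D)\ge D\ell$. The same holds for weakly oblivious environments and RLC-WOBL.

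(b) Suppose that a randomized learner $B$ for $(\mathcal T,\mathcal H)$ makes at most $b$ expected errors with every oblivious environment. Then $\text{RLC-OBL}(\mathcal C_D)\le D(b+1)+\ln|\mathcal H|$. The same holds for free learners and RLC-FREE.

**Proof.** The domain consists of one copy of $Y$ for each word of length less than $D$ over the alphabet $\mathcal T$. Fix $T_0\in\mathcal T$. For such a word $v=T_1\cdots T_k$ and for $H\in\mathcal H$, let $C_{v,H}$ be the concept that equals

- $T_{i+1}$ on the copy $T_1\cdots T_i$, for $0\le i<k$;
- $H$ on the copy $v$;
- $T_0$ on all other copies.

Let $\mathcal C_D$ consist of all these concepts. The restriction of each of them to each copy belongs to $\mathcal H$.

(a) Draw in advance the random choices for $D$ independent runs of the given environment, with targets $T_1,\dots,T_D$. Use the target $C_{T_1\cdots T_{D-1},\,T_D}$, and carry out the runs one after another, the $i$-th on the copy $T_1\cdots T_{i-1}$.

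Conditioned on the earlier runs, a deterministic learner for $\mathcal C_D$ acts during the $i$-th run as a deterministic learner for $(\mathcal T,\mathcal H)$. So each run contributes at least $\ell$ expected errors. Averaging extends the bound to randomized learners.

(b) Let the target be $C_{v^*,H^*}$. The learner works in stages. In each stage it knows a prefix $v$ of $v^*$, initially the empty word. It starts $B$ with fresh randomness, passes to $B$ the examples that arrive in copy $v$, and uses the hypothesis $C_{v,H}$, where $H$ is the hypothesis of $B$. On all copies whose word does not begin with $v$, this hypothesis agrees with the target. A stage can end in two ways.

- An error occurs in a copy $w\ne v$. Then $w$ properly extends $v$, and the target differs from $T_0$ on copy $w$. Hence $w$ is a prefix of $v^*$, and the learner begins a new stage with $w$.
- The examples passed to $B$ cease to be consistent with any member of $\mathcal T$. Then $v^*=v$. The learner stops $B$ and keeps its hypothesis until an error occurs, possibly at the current example. From then on it runs GUESSING for $\{C_{v,H}\mid H\in\mathcal H\}$, which makes at most $\ln|\mathcal H|$ expected errors.

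There are at most $D$ stages. Condition on the history before a stage. The remaining examples in copy $v$ then form a fixed sequence. Apart from the error that ends the stage, every error in the stage is an error of $B$ on the longest prefix of this sequence that is consistent with a member of $\mathcal T$. Thus a stage costs at most $b+1$ expected errors. If $B$ changes its hypothesis only after errors, then so does the new learner. ∎

**Proof of Theorem 3.1.** We construct a pair $(\mathcal T,\mathcal H)$ in which the learner must add an unwanted point to its hypothesis, but may choose the block in which it places this point. An oblivious environment has to attack almost all blocks in order to force one error. A weakly oblivious environment can interrupt its attack as soon as the error occurs, which happens on average after half of the blocks.

Fix an integer $q\ge2$, and put $j:=2^q$ and $J:=qj$. Let $\Sigma$ be an alphabet of size $J$, and let $n$ be large. The domain $Y$ consists of $q^2$ blocks. Block $i$ contains the points $(i,A)$ with $A\subseteq\Sigma^n$ and $|A|=j$. For $s\in\Sigma^n$ put
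$$U_i(s):=\{(i,A)\mid s\in A\}.$$
Each of these sets has more than one element. Let $\mathcal T$ consist of all sets $\bigcup_{i=1}^{q^2}U_i(s_i)$. Let $\mathcal H$ consist of all subsets of $Y$ *except* those of the form $\bigcup_{i\in I}U_i(s_i)$ with $|I|<q$. In particular, $\emptyset\notin\mathcal H$.

*A learner for oblivious environments.* Let $S_i$ be the set of strings $s$ such that $U_i(s)$ is consistent with the examples seen so far in block $i$. Call the block *closed* if $|S_i|\le j$, and *open* otherwise. A positive example closes its block.

The learner first draws a uniformly random order $\pi$ of the blocks. At the start and after each error, it takes the union of one set $U_i(s)$ with $s\in S_i$ for each closed block $i$. If fewer than $q$ blocks are closed, it adds a single point $(i,A)$, the *decoy*, where $i$ is the first open block in $\pi$. If the previous decoy lay in the same block and did not cause the error, it is kept. Otherwise $A$ is drawn uniformly from the $j$-element subsets of $S_i$. All these hypotheses belong to $\mathcal H$.

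Consider an error in block $i$. If the block was closed when the hypothesis was chosen, the error removes a string from $S_i$. This happens at most $j$ times per block. If the block was open, then either the example is positive, which causes such an error at most once per block, or it is the decoy with label 0. Hence all but at most $q^2(j+1)$ errors are *decoy errors*.

Fix the sequence of examples, the order $\pi$, and a block $i$. Put $Z_0:=J^n$. Let $Z_k$ be the size of $S_i$ directly after the $k$-th decoy error in block $i$, with $Z_k:=0$ if there is no such error. After the $(k-1)$-th of these errors (after the start, if $k=1$) and before the $k$-th, at most one decoy is drawn in block $i$.

At the time of this draw, order $S_i$ by the time at which the fixed sequence will eliminate each string. Break ties arbitrarily, and put the strings that are never eliminated last. If the decoy $(i,A)$ causes an error, then all strings of $A$ have been eliminated, so all surviving strings come after the last element of $A$. The expected number of strings after the last element of $A$ is
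$$\frac{|S_i|-j}{j+1}\le\frac{Z_{k-1}}{j}.$$
Thus $\mathbf E Z_k\le J^nj^{-k}$. If the $k$-th decoy error occurs, then $Z_k\ge1$, because the string of the target survives. The expected number of decoy errors in block $i$ is therefore at most
$$\sum_{k\ge1}\min(1,J^nj^{-k})\le n\log_jJ+2.$$

The set of closed blocks grows in a way that depends only on the sequence of examples. Let $I_0$ be the largest set of fewer than $q$ blocks that occurs as the set of closed blocks. No decoy is placed later in $\pi$ than the first block outside $I_0$. The expected position of that block is
$$\frac{q^2+1}{q^2+1-|I_0|}\le\frac q{q-1}.$$
Altogether, the expected number of errors is at most
$$b:=\frac q{q-1}\,(n\log_jJ+2)+q^2(j+1).\tag{5}$$

*A weakly oblivious environment.* The environment draws $s_1,\dots,s_{q^2}\in\Sigma^n$ independently and uniformly, and uses the target $\bigcup_iU_i(s_i)$. It keeps a counter $t_i$ for each block, initially 0. Block $i$ is *exhausted* if $t_i=n$. To *advance* block $i$, the environment sets $t_i:=\min(t_i+1,n)$ and then presents the following examples in a fixed order.

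- If $t_i<n$, it presents all $(i,A)$ such that no string in $A$ begins with the first $t_i$ symbols of $s_i$. These examples are negative.
- If $t_i=n$, it presents all points of block $i$.

In one *round* the environment draws a fresh uniformly random order of the blocks and advances them in this order. The round ends after the first advance during which the learner errs, or when all blocks have been advanced. The number of rounds is
$$N:=\Bigl\lfloor\frac{n}{1/2+3/q}\Bigr\rfloor.$$

Fix a deterministic learner. Call a round *live* if fewer than $q$ blocks are exhausted at its start. Condition on the history at the start of a live round, that is, on the earlier orders and on the first $t_i$ symbols of each $s_i$. This determines the current hypothesis $H$. All other symbols are still independent and uniform.

There is a block $w$ such that either $w$ is exhausted and $H$ differs from the target on it, or $w$ is not exhausted and $H$ contains a point $(w,A)$. Otherwise $H$ would be the union of the sets $U_i(s_i)$ over the exhausted blocks, which is not in $\mathcal H$. Call the least such $w$ the *weak block* of the round.

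In the first case, the examples of the next advance of $w$ refute $H$. In the second case they refute $H$ unless a string in $A$ begins with the first $t_w+1$ symbols of $s_w$, which has probability at most $j/J=1/q$. Whenever they refute $H$, the learner errs in this round, and no block that comes after $w$ in the order is advanced. Hence, conditioned on the history:

- an error occurs with probability at least $1-1/q$;
- each block $i\ne w$ is advanced with probability at most $1/2+1/q$.

Let $X_i$ be the number of live rounds in which block $i$ is advanced without being the weak block. Then $X_i$ is stochastically dominated by a binomial variable with parameters $N$ and $1/2+1/q$. For fixed $q$ and $n\to\infty$, with probability $1-o(1)$ we have $X_i<(1/2+2/q)N$ for all $i$.

In this event all $N$ rounds are live. Otherwise there would be $q$ blocks that were each advanced at least $n$ times in live rounds. One of them is the weak block in at most $N/q$ rounds. This gives $n<(1/2+3/q)N$, contrary to the choice of $N$.

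The expected number of errors is at least $1-1/q$ times the expected number of live rounds. Hence it is at least
$$\ell:=(1-o(1))\Bigl(1-\frac1q\Bigr)\frac{n}{1/2+3/q},\tag{6}$$
where the term $o(1)$ does not depend on the learner.

*Conclusion.* By Lemma 3.2,
$$\frac{\text{RLC-WOBL}(\mathcal C_D)}{\text{RLC-OBL}(\mathcal C_D)}\ge\frac{D\ell}{D(b+1)+\ln|\mathcal H|}.$$
Let first $D\to\infty$ and then $n\to\infty$. By (5) and (6), the right side tends to
$$\frac{(1-1/q)^2}{(1/2+3/q)\,\bigl(1+(\log_2q)/q\bigr)}.$$
This expression tends to 2 as $q\to\infty$. ∎

**Remark 3.3.** Theorem 3.1 shows that the constant in $\text{RLC-WOBL}\le2\,\mathrm{RD}$ is optimal. We do not know the optimal constant in the weaker inequality $\text{RLC-OBL}\le2\,\mathrm{RD}$.

## 4 COMPARISONS WITH FREE LEARNERS AND WITH EARLIER BOUNDS

The algorithms of [DG] and [CM] draw a new hypothesis for every example. Their error bounds therefore do not apply directly to the model of [M]. The next theorem shows that there is no general conversion between the two models that loses only a constant factor, and it determines the order of the worst-case loss.

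**Theorem 4.1.**

(a) For every finite concept class $\mathcal C$, with $f:=\text{RLC-FREE}(\mathcal C)$,
$$\text{RLC-OBL}(\mathcal C)\le\text{RLC-WOBL}(\mathcal C)\le2f(f+3).$$

(b) For every integer $D\ge2$ there is a finite concept class $\mathcal C$ with
$$\text{RLC-FREE}(\mathcal C)\le5D+1\qquad\text{and}\qquad\text{RLC-OBL}(\mathcal C)\ge D(D-1).$$

**Proof.** (a) We may assume that $|\mathcal C|>1$. By Theorem 2.3(a) it suffices to show that $d\le2f$ and $\ln c\le f+1$.

The first inequality is Littlestone's observation (see [M], Theorem 2.6). Along a random path in a complete mistake tree of depth $d$, each prediction of any learner is wrong with probability $1/2$.

The second inequality is trivial for $c=2$. For $c>2$ we adapt the usual lower bound for singletons (compare [M], [BHMZ]). There is a set $F\notin\mathcal C$ whose smallest certificate $Z$ has exactly $c$ points. Every concept differs from $F$ somewhere on $Z$, but every proper subset of $Z$, labeled according to $F$, is realizable.

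Consider a free learner with a finite error bound $\beta$, and let $0<\delta<1/c$. We construct a fixed sequence of points of $Z$, labeled according to $F$. Given the part constructed so far, let $P(z)$ be the probability that the next hypothesis differs from $F$ at $z$. Then $\sum_{z\in Z}P(z)\ge1$. As long as $k\ge2$ points of $Z$ have not been used, we proceed as follows.

- If a used point has $P(z)\ge\delta$, we append it again. This happens at most $\beta/\delta$ times.
- Otherwise some unused point has $P(z)\ge(1-c\delta)/k$, and we append it.

The sequence remains realizable, since one point of $Z$ is never used. Hence $\beta\ge(1-c\delta)h_c$. Letting $\delta\to0$, we get $f\ge h_c>\ln c-1$.

(b) Let $k:=\lfloor e^D\rfloor$, so that $D-\frac12\le\ln k\le D$. Let $Y$ be a $k\times k$ grid. Let $\mathcal T$ consist of its $k$ rows, and let $\mathcal H$ consist of the rows and all singletons.

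A free learner for $(\mathcal T,\mathcal H)$ can proceed as follows. Until it sees a positive example, it chooses before each example a row in which no example has occurred, and uses a uniformly random singleton from that row. Such a row exists, because the target is one. A negative example can cause an error only if it is the first example in its row, and then it does so with probability at most $1/k$. The first positive example reveals the target. Thus the learner makes at most $b=2$ expected errors.

Now consider learners that change their hypothesis only after errors. The environment orders the rows uniformly at random and takes the last one as the target. For $i=1,\dots,k-1$ it presents a sample consisting of all points in the first $i$ rows. The hypothesis held before the $i$-th sample is a nonempty subset of one row, so this sample refutes it with probability at least $1/(k-i+1)$. Hence this oblivious environment forces at least $\ell=h_k\ge D-1$ expected errors.

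Lemma 3.2 now gives
$$\text{RLC-OBL}(\mathcal C_D)\ge D(D-1),\qquad\text{RLC-FREE}(\mathcal C_D)\le3D+\ln(k^2+k)\le5D+1.\qquad ∎$$

We conclude by comparing the upper bounds. To our knowledge, the best general bounds previously available in the model of [M] were $\ln|\mathcal C|$ and the bounds for deterministic learners, in particular $c^d$ [CF] and $O(dK\log K)$ [HLM]. By Theorem 2.1, the bound $2\,\mathrm{RD}(\mathcal C)$ is at most twice any valid bound, for each individual class. Theorem 2.3(a) reduces the dependence on $K$ from $K\log K$ to $\ln c\le\ln K$.

For finite classes, Theorem 2.3 also gives
$$\text{RLC-WOBL}_m(\mathcal C)=O\bigl(d\log\min(c,\ 2+m/d)\bigr)$$
for all $m$ (for $m<2d$ this is trivial). This implies the bound $O(d\log m)$ of [CM] for such classes, even though the learner is more restricted, and it stays bounded as $m\to\infty$.

All these improvements can occur at once. Consider the class of all sets that contain exactly one point from a block of size $k\ge2$ and at most one point from a disjoint block of size $n$. Here $d=2$ and $c=k$. The bound $\ln|\mathcal C|$ grows with $n$, the bound $O(d\log m)$ grows with $m$, and every deterministic learner can be forced to make $k-1$ errors. Theorem 2.3(a) gives $2\ln k+4$ for all $n$ and $m$.

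## References

[BCGS] J. L. Balcázar, J. Castro, D. Guijarro, H.-U. Simon, The consistency dimension and distribution-dependent learning from queries, *Theoretical Computer Science*, **288**, 2002, 197–215.

[BHMZ] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, Proc. of COLT 2020.

[CF] H. Chase, J. Freitag, Bounds in query learning, Proc. of COLT 2020; arXiv:1904.10122.

[CM] Z. Chase, I. Mehalel, Optimal randomized proper online learning, arXiv:2609.21445, 2026.

[DG] C. Daskalakis, N. Golowich, Fast rates for nonparametric online learning: from realizability to learning in games, Proc. of STOC 2022.

[FHMM] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, Proc. of COLT 2023, 773–836.

[HLM] S. Hanneke, R. Livni, S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, Proc. of COLT 2021, 2289–2314.

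[L] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning*, **2**, 1988, 285–318.

[LW] N. Littlestone, M. K. Warmuth, The weighted majority algorithm, *Information and Computation*, **108**, 1994, 212–261.

[M] W. Maass, On-line learning with an oblivious environment and the power of randomization, Proc. of COLT 1991, 167–175.

[Vo] J. von Neumann, Zur Theorie der Gesellschaftsspiele, *Math. Annalen*, **100**, 1928, 295–320.
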